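\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pe}{\Phi_{\exp}}

\begin{document}

\title{\Large\bf How Much Does the Charging-Time Distribution Matter?\\
Sharp Bounds for a Non-Stationary Inventory-Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the battery-swapping model of Cheng and Yao: $N$ batteries, $K\le N$ chargers, interruptible charging, and Poisson demand and electricity prices that vary over a finite horizon. We ask how far the optimal profit (penalties avoided less charging cost, from a fully charged start) can move when exponential charging times are replaced by another distribution with the same mean. For every distribution, the profit is at least half of the exponential one. For a phase-type distribution with observable phases, it is at most $\Gamma$ times the exponential one, where $\Gamma$ is the value of an optimal stopping problem for a single battery. When $K=N$, one half is the best universal lower constant, and $\Gamma$ is the best upper constant for each individual distribution. For general $K$, the best lower constant is $N/(N+K)$, up to a relative error of at most $\min\{2/K,\sqrt{2/N}\}$. In the limit of fast charging, no phase-type distribution is less profitable than the exponential, and all Erlang distributions tie with it.
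\end{abstract}

\section{Introduction}

Consider a station that owns $N$ batteries and $K\le N$ chargers and operates over $[0,T]$. Vehicles arrive in a Poisson stream of rate $\lambda(t)$, and each exchanges a depleted battery for a ready one. A vehicle that finds no ready battery is lost, at a penalty $\pi$. A working charger costs $e(t)$ per unit time, and charging may be paused and resumed freely.

This is the inventory-queue of Cheng and Yao (2026) \cite{cy}. For exponential charging times they prove that a time-dependent threshold policy is optimal. They also formulate the problem for phase-type (PH) charging times and solve instances numerically. In those instances the optimal cost hardly changes when the charging time is less variable than exponential, and it \emph{falls} when the charging time is more variable.

Such experiments concern particular tariffs and demand profiles. Our question concerns all of them: \emph{to what extent does the mean charging time determine what an optimally run station is worth?} We measure worth by the optimal profit $\Phi_F$ under the charging-time distribution $F$, that is, the expected penalties avoided less the expected charging cost. We seek bounds on $\Phi_F/\Pe$ that do not depend on $T$, $\pi$, $\lambda(\cdot)$ or $e(\cdot)$. They turn the solution of the exponential model, which has $N+1$ states, into an estimate for models with far larger state spaces.

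\subsubsection*{Related Literature}

With constant data, part of the answer follows from the insensitivity of symmetric queues; see Kelly (1979) \cite{kelly} and Zachary (2007) \cite{zachary}. Sharing the chargers equally gives every distribution the exponential throughput, so in the long run no distribution is less profitable than the exponential. Stidham and Weber (1989) \cite{sw} obtain insensitivity results for certain optimal policies in time-homogeneous queues. Davis, Massey and Whitt (1995) \cite{dmw} show that the Erlang loss model loses its insensitivity under time-varying arrivals. That a controller can profit from random replenishment times is shown, for a stationary inventory model, by Stolyar and Wang (2022) \cite{stolyar}.

The guarantees closest in form to ours concern reusable resources. Rusmevichientong, Sumida and Topaloglu (2020) \cite{rst} obtain half of the optimal revenue with random usage durations. The idea of carrying out a fixed fraction of a plan at every instant comes from online contention resolution; see Alaei (2014) \cite{alaei}. Aminian, Niazadeh and Nuti (2026) \cite{ann} introduce stationary schemes of this kind and use them to improve the guarantee for reusable units. In these models the controller allocates units, returns are uncontrolled, and policy and benchmark share the same usage distribution. Here the returns are controlled, costly and limited by $K$ servers, and the two systems have different distributions. We know of no earlier uniform bound for this comparison.

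Two of our tools have clear ancestors. We link Markov chains by a kernel, as in Rogers and Pitman (1981) \cite{rp} and Diaconis and Fill (1990) \cite{df}. We also use a time-dependent product form. Boucherie and Taylor (1993) \cite{bt} and Anderson, Schnoerr and Yuan (2020) \cite{asy} give the restrictive conditions under which a given network has one; we design the control so that one holds.

\subsubsection*{Key Contributions}

All distributions below have the same mean, and the station starts fully charged.

\begin{itemize}
\item For PH distributions with observable phases, $\frac12\Pe\le\Phi_F\le\Gamma_F\Pe$, where $\Gamma_F$ solves a one-battery stopping problem (Theorem \ref{th:main}). For Erlang-$k$, $\Gamma_F=2-1/k$. In the fast-charging limit the lower constant becomes $1$ (Corollary \ref{cor:fast}).

\item The lower constant can be replaced by $N/(N+K)$, up to an explicit relative error of at most $\sqrt{2/N}$ (Theorem \ref{th:cap}). The proof constructs a policy with an exact, insensitive, time-dependent product form.

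\item For $K=N$, the constant $\Gamma_F$ is best possible for \emph{each} PH distribution, and $\frac12$ is the best constant common to all of them. For every $K$, no common constant exceeds $N/(N+K)$ (Theorem \ref{th:sharp}).

\item Both universal lower bounds hold for arbitrary distributions, using policies that observe only arrivals and completions (Theorem \ref{th:general}).
\end{itemize}

We prove the two-sided comparison in \S\ref{sec:compare} and bring in the capacities in \S\ref{sec:cap}. Sharpness is established by cyclic examples in \S\ref{sec:cyclic}. General distributions are treated in \S\ref{sec:general}, and \S\ref{sec:concl} concludes. Longer proofs are in the appendices.

\section{Comparison of Optimal Profits}\label{sec:compare}

\subsection{Model and Problem Formulation}

By the \emph{data} we mean $(T,\pi,\lambda,e)$. As in \cite{cy}, $T$ and $\pi$ are positive, and $\lambda,e$ are deterministic, bounded, bounded away from zero, right-continuous and piecewise $C^1$.

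A PH distribution $F=(\alpha,Q)$ is the law of the absorption time $S$ of a Markov chain with generator $Q$ on $\{0\}\cup\mathcal J$, where $\mathcal J=\{1,\dots,J\}$. State $0$ is absorbing and means ``ready''. The initial law $\alpha$ is carried by $\mathcal J$, and every phase is visited with positive probability. The controller sees the phases, as in \cite[\S5]{cy}, so the representation is part of $F$.

Let $m(j)=\E_jS$, and let $\xi(j)$ be the expected time spent in phase $j$ starting from $\alpha$, with $m(0)=\xi(0)=0$. The mean of $F$ is $\alpha m=\sum_j\xi(j)$, and
\begin{equation}\label{eq:ph}
Qm=-1\ \text{ on }\mathcal J,\qquad \xi Q=\delta_0-\alpha,
\end{equation}
where $\delta_0$ is the unit mass at $0$. \emph{All means equal one unless stated otherwise.}

Number the battery slots $b=1,\dots,N$. The state is $y\in(\{0\}\cup\mathcal J)^N$. An action is a vector $u\in[0,1]^N$ with $\sum_bu_b\le K$ and $u_b=0$ whenever $y_b=0$. Slot $b$ then moves with generator $u_bQ$, at cost rate $e(t)u_b$. A served demand replaces a zero coordinate by a sample from $\alpha$. The HJB (Hamilton--Jacobi--Bellman) objective is linear in $u$ and the action set has integer vertices, so fractional actions do not change the optimal value.

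Starting from $y=\mathbf 0$, define
\[
\Phi_F=\sup\ \E\Big[\pi\cdot(\text{number of demands served})-\int_0^Te(t)\sum_bu_b(t)\,dt\Big],
\]
the supremum being over non-anticipative, possibly randomized policies. Then $\Phi_F>0$, and $\pi\int_0^T\lambda-\Phi_F$ is the optimal cost of \cite{cy}. We write $\Pe$ for the one-phase case.

The \emph{profile} $(d,\ell)$ of a policy consists of the expected rate $d(t)$ of served demand and the expected load $\ell(t)=\E\sum_bu_b(t)$. Put
\[
R_F=\max_{j\in\mathcal J}m(j)\ge1,\qquad \rho_F=\min_{j\in\mathcal J}m(j)\le 1 .
\]
By \eqref{eq:ph} and Dynkin's formula, the expected unfinished work at time $t$ is
\begin{equation}\label{eq:work}
q(t):=\E\sum_bm(y_b(t))=\int_0^t(d-\ell)\in[0,NR_F].
\end{equation}
The profit of the policy can therefore be written as
\begin{equation}\label{eq:profit}
\pi\int_0^Td-\int_0^Te\ell=\pi q(T)+\int_0^T(\pi-e)\ell .
\end{equation}

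It helps to have a station with more freedom. A \emph{relaxed} station may decline a demand while holding a ready battery. It may also start with depleted batteries, whose phases or remaining charging times have any prescribed joint law. A policy is \emph{blind} if it observes only arrivals and charging completions.

\begin{lem}\label{lem:relax}
{\rm For any charging-time distribution, a policy for a relaxed station can be converted into a policy for the original station with at least the same expected profit. The conversion preserves blindness.}
\end{lem}

The original station simulates the relaxed one. When it must serve a demand that the simulation declines, it collects $\pi$ early and sets the returned battery aside. See Appendix \ref{app:relax}.

\subsection{Two-Sided Bounds}

Let $\Phi_F^\sigma$ be the optimal profit when $Q$ and $e$ are both multiplied by $\sigma>0$. This changes the charging power and leaves the price of energy unchanged.

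\begin{pro}\label{pro:pair}
{\rm For PH distributions $F,G$, all $N\ge K$, all data and all $\sigma>0$,
\[
\Phi_G\le\Big[R_G+\sum_j\Big(\frac{\xi_F(j)}{\sigma}-\rho_G\,\alpha_F(j)\Big)^+\Big]\Phi_F^\sigma
\le\Big(R_G+\frac1\sigma\Big)\Phi_F^\sigma .
\]}
\end{pro}

The idea lies in the identity $\xi Q=\delta_0-\alpha$. If the law of a slot contains a multiple of $\xi$, then charging that portion turns fresh mass $\alpha$ into ready mass $\delta_0$ and leaves the portion itself intact. By reserving some probability for this purpose, an $F$-slot can reproduce a fixed fraction of any activity of a $G$-slot. The difficulty is that slots compete for chargers and for demands. In Appendix \ref{app:pair} we handle this by averaging the value function of the $F$-station over a product kernel, which yields a supersolution for the $G$-station.

For the upper bound against the exponential model we can do better. Define
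\begin{equation}\label{eq:stop}
f(j)=\sup_{\tau\le S}\E_j\big[\tau+\mathbf 1\{\tau<S\}\big],\qquad \Gamma_F=\max_{j\in\mathcal J}f(j),
\end{equation}
where $\tau$ ranges over stopping times of the phase chain and $f(0)=0$. A battery thus earns one unit per unit of charging, and a bonus of one if charging stops before completion. The dynamic programming equation of this finite stopping problem gives
\begin{equation}\label{eq:f}
f\ge\max\{1,m\},\qquad Qf\le-1\qquad\text{on }\mathcal J,
\end{equation}
and the entrance time $\tau^*$ into $\{0\}\cup\{f=1\}$ is optimal. Since $\E_j\tau$ equals $m(j)$ less the expected value of $m$ at time $\tau$,
\begin{equation}\label{eq:gamma}
R_F\le\Gamma_F\le R_F+1-\rho_F .
\end{equation}

\begin{pro}\label{pro:upper}
{\rm For every PH distribution $F$, all $N\ge K$ and all data, $\Phi_F\le\Gamma_F\Pe$.}
\end{pro}

By \eqref{eq:profit}, a station earns by absorbing energy when the margin $\pi-e$ is positive. The two terms in \eqref{eq:stop} are two uses of a depleted battery: it can absorb energy through a long period of small margin, and it can remain available for a brief period of large margin. An exponential battery must trade one use against the other, whereas a nearly deterministic battery can serve both. The proof, in Appendix \ref{app:upper}, represents phase $j$ by an exponential battery that is depleted with probability $f(j)/\Gamma_F$.

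\begin{theorem}\label{th:main}
{\rm Let $F,G$ be PH distributions with mean one, and let $\theta_F=\frac12\sum_j|\xi_F(j)-\alpha_F(j)|\le1$. For all $N\ge K$ and all data,
\[
\frac12\le\frac1{1+\theta_F}\le\frac{\Phi_F}{\Pe}\le\Gamma_F\le 1+R_F,
\qquad\text{and}\qquad \frac{\Phi_F}{\Phi_G}\ge\frac1{1+R_G}.
\]}
\end{theorem}

\begin{proof}
The last bound is Proposition \ref{pro:pair} with $\sigma=1$. If $G$ is exponential, then $R_G=\rho_G=1$ and the bracket in that proposition equals $1+\theta_F$. The upper bounds follow from Proposition \ref{pro:upper} and \eqref{eq:gamma}.
\end{proof}

For Erlang-$k$ we have $R_F=1$ and $1+\theta_F=\Gamma_F=2-1/k$; the optimal rule stops on entering the last phase. For a hyperexponential distribution, $f=\max\{1,m\}$ on $\mathcal J$, so $\Gamma_F=R_F$. For the $E_3$ and $H_2$ distributions used in \cite[\S6.3.1]{cy}, the ratio $\Phi_F/\Pe$ therefore lies in $[\frac35,\frac53]$ and $[\frac34,\frac53]$, respectively, whatever the data and the capacities.

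\subsection{Fast Charging}

A faster charger can imitate a slower one by fractional actions. Hence $\Phi_F^\sigma$ increases with $\sigma$ to a limit $\Phi_F^\infty\le\pi\int_0^T\lambda$.

\begin{cor}\label{cor:fast}
{\rm For every PH distribution $F$ with mean one, all $N\ge K$ and all data,
\[
\Pe^\infty\le\Phi_F^\infty\le R_F\,\Pe^\infty .
\]
In particular, $\Phi_F^\infty=\Pe^\infty$ for all Erlang distributions.}
\end{cor}

\begin{proof}
After rescaling time, Proposition \ref{pro:pair} gives $\Phi_G^\sigma\le(R_G+\sigma/\sigma')\Phi_F^{\sigma'}$. Letting $\sigma'\to\infty$ and then $\sigma\to\infty$ yields $\Phi_G^\infty\le R_G\Phi_F^\infty$. Now take each of the two distributions in turn to be exponential.
\end{proof}

This is the asymmetry seen numerically in \cite[\S6.3.2]{cy}. In the limit, Erlang charging times leave the optimal cost unchanged, and hyperexponential ones cannot raise it.

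\section{Dependence on Resource Capacity}\label{sec:cap}

Theorem \ref{th:main} reserves a share of every slot for partly charged batteries. With few chargers a much smaller reserve should suffice. To show this, we let the station follow a deterministic plan. For $a,L>0$, define
\[
\beta(k)=\prod_{r=1}^k\frac K{r\wedge K},\qquad
Z_n=\sum_{i,k\ge0,\ i+k\le n}\frac{L^i}{i!}\,a^k\beta(k),\qquad c(a,L)=\frac{Z_{N-1}}{Z_N}.
\]

\begin{pro}\label{pro:product}
{\rm Let $d,\ell$ be measurable, with $0\le d\le\lambda$ and $0\le\ell\le K$. Suppose that $q(t)=q(0)+\int_0^t(d-\ell)$ lies in $(0,L)$ for all $t\in[0,T]$. For every PH distribution with mean $a$, a relaxed station with a suitable initial law has a blind policy whose profile is exactly $(c\,d,\ a\,c\,\ell)$, where $c=c(a,L)$.}
\end{pro}

The policy circulates batteries through four pools.
\begin{itemize}
\item[(a)] Each \emph{waiting} battery becomes \emph{started} at rate $\ell(t)/q(t)$.
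\item[(b)] If $k$ batteries are started, each is charged at speed $\ell(t)(k\wedge K)/(Kk)$. On completion it moves to \emph{holding}.
\item[(c)] Each holding battery moves to the \emph{shelf} at rate $d(t)/(L-q(t))$.
\item[(d)] If the shelf is not empty, a demand is served from it with probability $d(t)/\lambda(t)$, and the returned battery waits. Other demands are declined.
\end{itemize}
Time-varying rates ordinarily destroy a product form. Here the whole imbalance $d-\ell$ falls on the waiting and holding pools, which act as infinite-server nodes with loads $q(t)$ and $L-q(t)$. Since these loads have a constant sum, the started pool stays in equilibrium. Appendix \ref{app:product} verifies this and proves the following estimate.

\begin{lem}\label{lem:c}
{\rm Let $\eta=\min\{2/K,\sqrt{2/N}\}$. If $L\ge N$, then
\[
(1-\eta)\frac N{L+K}\le c(1,L)\le\frac N{L+K}.
\]}
\end{lem}

\begin{theorem}\label{th:cap}
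{\rm For PH distributions $F,G$ with mean one, all $N\ge K$ and all data,
\[
\Phi_F\ge(1-\eta)\frac{N}{R_GN+K}\,\Phi_G .
\]
In particular,
\[
\Phi_F\ge(1-\eta)\frac N{N+K}\,\Pe,\qquad (1-\eta)\,\Phi_F\le\Big(R_F+\frac KN\Big)\Pe .
\]}
\end{theorem}

\begin{proof}
Let $(d,\ell)$ be the profile of an optimal policy under $G$. By \eqref{eq:work}, Proposition \ref{pro:product} applies with $q(0)=\epsilon$ and $L=R_GN+2\epsilon$. The resulting policy earns $c(1,L)\Phi_G$. Apply Lemmas \ref{lem:relax} and \ref{lem:c}, and let $\epsilon\downarrow0$.
\end{proof}

Thus, as $K/N\to0$, the ratio $\Phi_F/\Pe$ tends to one, uniformly over the data and over all $F$ with $R_F=1$.

\section{Cyclic Models and Sharpness}\label{sec:cyclic}

The preceding bounds cannot be improved by assuming that the data repeat from cycle to cycle. In the next theorem, suprema and infima are taken over cyclic, piecewise-constant data with at most three periods per cycle.

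\begin{theorem}\label{th:sharp}
{\rm Fix $N\ge K\ge1$. All distributions are PH with mean one.
\begin{itemize}
\item[(i)] For each $F$,
\[
\sup\frac{\Phi_F}{\Pe}\ge\frac KN\,\Gamma_F+\Big(1-\frac KN\Big)R_F .
\]
For $K=N$, the supremum equals $\Gamma_F$.
\item[(ii)] For $R\ge1$, the supremum of $\Phi_F/\Pe$ over the data and over $F$ with $R_F\le R$ is at least $R+K/N$. For $K=N$, it equals $R+1$.
\item[(iii)] The infimum of $\Phi_F/\Pe$ over the data and over two-branch hyperexponential $F$ is at most $N/(N+K)$. For $K=N$, it equals $\frac12$.
\item[(iv)] For $K=1$, the infimum of $\Pe/\Phi_F$ over the data and over Erlang $F$ is at most $1-\exp(-N)N^N/N!$.
\end{itemize}}
\end{theorem}

Parts (ii) and (iii) show that both consequences of Theorem \ref{th:cap} are sharp up to the factor $1-\eta$. By Stirling's formula, part (iv) shows that an error of order $N^{-1/2}$ in that theorem is unavoidable when $K=1$.

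The examples for (i)--(iii) pair a long period of small margin with a brief period of large margin, in the manner of the extremal example for the prophet inequality \cite{ks}. In (i) the long period comes first, and each battery faces the stopping problem \eqref{eq:stop}. In (iii) the brief period comes first, so an exponential battery profits from both. A highly variable battery cannot. It is either tied up in a long charge and misses the demand, or it finishes almost at once and absorbs little cheap energy. The proof is in Appendix \ref{app:sharp}.

\section{Extension to General Distributions}\label{sec:general}

Proposition \ref{pro:pair} makes use of the phases. We now obtain the factor $\frac12$ with a blind policy built from the threshold policy of \cite[Theorem 1]{cy}.

Keep a virtual state $z\in\{0,1\}^N$, where $1$ means depleted. Let $u_b(t,z)\in\{0,1\}$ be the optimal exponential policy, with chargers and demands assigned to the eligible slots of lowest index. Each real battery is ready, waiting or started. The \emph{shadow policy} acts as follows.
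\begin{itemize}
\item[(a)] If $u_b=1$ and battery $b$ is waiting, it is not charged, and it becomes started at rate $1$.
\item[(b)] If $u_b=1$ and battery $b$ is started, it is charged. On completion it becomes ready and $z_b$ is set to $0$. Independently, at rate $1$, $z_b$ is set to $0$ and the battery is paused, remaining started.
\item[(c)] A demand assigned to virtual slot $b$ sets $z_b=1$. It is served if real battery $b$ is ready, and the returned battery waits. Other demands are declined.
\end{itemize}

\begin{pro}\label{pro:shadow}
{\rm Let $(d,\ell)$ be the profile of the optimal exponential policy. For every PH distribution with mean $a$, the shadow policy in a relaxed station with a suitable initial law has profile $\big(d/(1+a),\ a\ell/(1+a)\big)$.}
\end{pro}

For $a=1$, expected sales and expected load are exactly halved at every instant. The distribution enters only through the initial law. The proof is in Appendix \ref{app:shadow}.

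For an arbitrary distribution $F$, each returned battery needs an independent amount of charging with law $F$. Let $\Phi_F^{\rm b}$ be the supremum of the profit of the original station over blind policies, with fractional actions allowed.

\begin{theorem}\label{th:general}
{\rm For every distribution $F$ on $(0,\infty)$ with mean one, all $N\ge K$ and all data,
\[
\Phi_F^{\rm b}\ge\max\Big\{\frac12,\ (1-\eta)\frac N{N+K}\Big\}\,\Pe .
\]}
\end{theorem}

\begin{proof}
Let $S\sim F$ and $\epsilon>0$. Choose $s_0$ with $\PP(S>s_0)\le\epsilon/2$ and $\E(S\wedge s_0)\ge1-\epsilon$. Given $S$, let $S'$ be Erlang with $\lceil n((S\wedge s_0)+\epsilon)\rceil$ phases of rate $n$. The law $F'$ of $S'$ is a finite Erlang mixture, hence PH. For large $n$ its mean $a$ lies in $[1,1+2\epsilon]$, and Chebyshev's inequality gives $\PP(S'<S)\le\epsilon$.

A relaxed $F$-station can imitate a blind policy of a relaxed $F'$-station, starting from the same initial batteries. When a returned battery completes, the controller learns $S$ and samples $S'$. It treats the battery as unfinished, at no cost, until the nominal amount of charging reaches $\max\{S,S'\}$. This imitation is blind.

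Attach an independent pair $(S,S')$ to each of the $A$ arrivals in $[0,T]$. If $S'\ge S$ for all pairs, the imitation earns at least as much as the $F'$-station. Given $A$, this fails with probability at most $\epsilon A$, and both profits lie in $[-K\int e,\ \pi A]$. The expected shortfall is thus at most $\epsilon\,\E[A(\pi A+K\int e)]=O(\epsilon)$.

Let $(d,\ell)$ be the optimal exponential profile. Apply to $F'$ both Proposition \ref{pro:shadow} and Proposition \ref{pro:product}, the latter with $q(0)=\epsilon$ and $L=N+2\epsilon$. By Lemma \ref{lem:relax},
\[
\Phi_F^{\rm b}\ge c\Big(\pi\int_0^T d-a\int_0^T e\ell\Big)-O(\epsilon)
\]
holds for $c=1/(1+a)$ and for $c=c(a,N+2\epsilon)$. Let $\epsilon\downarrow0$ and use Lemma \ref{lem:c}.
\end{proof}

\section{Conclusions}\label{sec:concl}

Time-varying demand and prices break the insensitivity of the inventory-queue, but optimal control limits the damage. The exponential model overstates the optimal profit by a factor of at most two. For a PH distribution it understates the profit by a factor of at most $\Gamma_F$, and this factor is exact when every battery has a charger.

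Two constants remain undetermined. For $K<N$ we have identified the worst cases only up to the factor $1-\eta$. For an individual distribution, we do not claim that the lower bound $1/(1+\theta_F)$ is best possible.

\appendix

\section{Proof of Lemma \ref{lem:relax}}\label{app:relax}

Call a depleted battery of the relaxed station a \emph{job}. The original station simulates the initial jobs by its own randomization, using no chargers. It pairs each later job with a real depleted battery, which it charges as the relaxed policy prescribes.

A real battery is \emph{free} if it is not paired with an unfinished job. A free battery is either ready, or depleted and untouched since its return. The number of free batteries is at least the number of ready batteries in the relaxed station.

Suppose the relaxed station accepts a demand. Then a free battery exists. If the original station has a ready battery, it serves the demand and so obtains a free depleted battery. Otherwise the free battery is already depleted. In both cases, pair the new job with the oldest free depleted battery. No decision so far has depended on that battery's phase or charging time, so the job is a fresh sample from $F$.

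Distinct accepted demands correspond to distinct real swaps, and the real charging cost is at most the simulated one. The real profit is therefore at least the simulated profit on every path. The construction needs no observations beyond arrivals, completions and those made by the relaxed policy. \qed

\section{Proof of Proposition \ref{pro:pair}}\label{app:pair}

Write $y^{b,j}$ for $y$ with coordinate $b$ replaced by $j$. Let $Q_b$ denote $Q$ acting on coordinate $b$, and put $A_bW(y)=\sum_j\alpha(j)W(y^{b,j})$. Objects belonging to $G$ carry a tilde, and $R=R_G$, $\rho=\rho_G$. Differential relations hold outside the finitely many breakpoints of the data.

Let $W(t,y)$ be the optimal profit-to-go of the relaxed $F$-station with power $\sigma$. It is the value function of a finite-state control problem, so it is absolutely continuous in $t$, vanishes at $T$, and satisfies
\begin{equation}\label{eq:hjb}
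-\dot W=\lambda\max\Big\{0,\ \max_{b:\,y_b=0}(\pi+A_bW-W)\Big\}+\max_{u'}\sum_b\sigma u'_b\,(Q_bW-e).
\end{equation}
Lemma \ref{lem:relax} gives $W(0,y)\le\Phi_F^\sigma$ for all $y$.

Put $\zeta=(\xi/\sigma-\rho\alpha)^+$ and $c=1/(R+\sum_j\zeta(j))$. For each state $r$ of a $G$-slot, define a probability law on the states of an $F$-slot by
\[
\kappa(r,\cdot)=c\,\big[\zeta+\tilde m(r)\,\alpha+(R-\tilde m(r))\,\delta_0\big].
\]
Then
\begin{equation}\label{eq:kappa}
\kappa(0,0)=cR,\qquad \kappa(r,j)\ge c\,\xi(j)/\sigma\quad\text{for }r\ne0,\ j\in\mathcal J .
\end{equation}
For a state $z$ of the $G$-station, let $Y_b\sim\kappa(z_b,\cdot)$ be independent, and set
\[
U(t,z)=\frac1c\,\E\,W(t,Y),\qquad D_b(t,z)=\E\big[W(t,Y^{b,0})-A_bW(t,Y)\big].
\]
The quantity $D_b$ does not depend on $z_b$, and $U$ is affine in $\tilde m(z_b)$ with slope $-D_b$. Since $\tilde Q\tilde m=-1$ on the phases and $\tilde\alpha\tilde m=1$,
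\begin{equation}\label{eq:link}
\tilde Q_bU=D_b\ \text{ if }z_b\ne0,\qquad \tilde A_bU-U=-D_b\ \text{ if }z_b=0 .
\end{equation}

We now evaluate \eqref{eq:hjb} at $Y$ and take expectations. Given an action $u$ feasible at $z$, choose
\[
u'_b=u_b\,\frac{c\,\xi(Y_b)}{\sigma\,\kappa(z_b,Y_b)} .
\]
By \eqref{eq:kappa}, $u'_b\le u_b$. Also $u'_b=0$ when $Y_b=0$, so $u'$ is feasible at $Y$. From $\xi Q=\delta_0-\alpha$ and $\sum_j\xi(j)=1$,
\[
\E\big[\sigma u'_b\,(Q_bW(t,Y)-e)\big]=c\,u_b\,(D_b-e).
\]
If $z_{b_0}=0$ for some slot $b_0$, then, because $R\ge1$, the first maximum in \eqref{eq:hjb} is at least
\[
R^{-1}\,\mathbf 1\{Y_{b_0}=0\}\,(\pi+A_{b_0}W-W).
\]
By \eqref{eq:kappa}, this has expectation $c(\pi-D_{b_0})$. If $z$ has no ready slot, bound that maximum below by zero. Dividing by $c$ and using \eqref{eq:link}, we obtain
\[
-\dot U\ge\lambda\,(\pi+\tilde A_{b_0}U-U)+\sum_bu_b\,(\tilde Q_bU-e),
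\]
with the first term omitted when no slot is ready. As $U(T,\cdot)=0$, Dynkin's formula under any policy of the $G$-station gives
$\Phi_G\le U(0,\mathbf 0)\le\Phi_F^\sigma/c$. Finally, $\sum_j\zeta(j)\le1/\sigma$. \qed

\section{Proof of Proposition \ref{pro:upper}}\label{app:upper}

Let $V(t,i)$ be the optimal cost-to-go of the exponential station with $i$ depleted batteries, and let $\Delta_i=V(t,i)-V(t,i-1)$. We use two facts from \cite[Proposition 1 and Lemma 1]{cy}: $0\le\Delta_i\le\pi$, and
\[
-\dot V(t,i)=\lambda\pi\mathbf 1\{i=N\}+\lambda\Delta_{i+1}\mathbf 1\{i<N\}+\min_{0\le v\le i\wedge K}v\,(e-\Delta_i),\qquad V(T,i)=0.
\]
Put $H(t,i)=\pi\int_t^T\lambda+\pi i-V(t,i)$ and $g_i=H(t,i)-H(t,i-1)=\pi-\Delta_i\ge0$. Then $H(0,0)=\Pe$, $H(T,i)=\pi i$, and
\begin{equation}\label{eq:H}
-\dot H(t,i)=\lambda g_{i+1}\mathbf 1\{i<N\}+\max_{0\le v\le i\wedge K}v\,(\pi-e-g_i).
\end{equation}

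Write $\Gamma=\Gamma_F$. For a state $y$ of the $F$-station, let $X_b$ be independent Bernoulli variables with means $f(y_b)/\Gamma$, and let $I=\sum_bX_b$. Define
\[
U(t,y)=\Gamma\,\E\,H(t,I),\qquad D_b(t,y)=\E\,g_{1+I-X_b}\ge0 .
\]
The function $U$ is affine in $f(y_b)$ with slope $D_b$. By \eqref{eq:f} and $\alpha f\le\Gamma$,
\begin{equation}\label{eq:link2}
Q_bU\le-D_b\ \text{ if }y_b\ne0,\qquad A_bU-U\le\Gamma D_b\ \text{ if }y_b=0 .
\end{equation}

Given an action $u$ feasible at $y$, evaluate \eqref{eq:H} at $i=I$ and choose
\[
v=\sum_{b:\,y_b\ne0}\frac{u_bX_b}{f(y_b)} .
\]
Since $f\ge1$ on $\mathcal J$, we have $v\le I\wedge K$. Moreover,
\[
\Gamma\,\E\big[v\,(\pi-e-g_I)\big]=\sum_bu_b\,(\pi-e-D_b).
\]
If $y_{b_0}=0$, then $X_{b_0}=0$, so $I<N$ and $\E g_{I+1}=D_{b_0}$. If no slot is ready, drop the nonnegative arrival term of \eqref{eq:H}. With \eqref{eq:link2} this gives
\[
-\dot U\ge\lambda\,(A_{b_0}U-U)+\sum_bu_b\,(\pi-e+Q_bU),
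\]
again with the first term omitted when no slot is ready. At the horizon, $U(T,y)=\pi\sum_bf(y_b)\ge\pi\sum_bm(y_b)$. Dynkin's formula therefore gives, for every policy of the $F$-station,
\[
\Gamma\,\Pe=U(0,\mathbf 0)\ge\pi q(T)+\int_0^T(\pi-e)\ell .
\]
By \eqref{eq:profit}, the right side is the profit of that policy. \qed

\section{Proofs for \S\ref{sec:cap}}\label{app:product}

\begin{proof}[Proof of Proposition \ref{pro:product}]
The speeds in rule (b) are at most $1$ and sum to at most $K$. All rates are bounded, since $q$ is continuous with values in $(0,L)$. The policy never inspects a waiting battery, so its phase may be sampled from $\alpha$ when it starts.

Let $x=(x_{\rm w},x_{\rm h},x_{\rm s},x_1,\dots,x_J)$ count the batteries that are waiting, holding, on the shelf, and started in each phase. Write $|x|$ for the total count and $k=\sum_{j\in\mathcal J}x_j$. For any nonnegative integer vector $x$, define
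\[
\omega_t(x)=\frac{q(t)^{x_{\rm w}}}{x_{\rm w}!}\,\frac{(L-q(t))^{x_{\rm h}}}{x_{\rm h}!}\;\beta(k)\,k!\prod_{j\in\mathcal J}\frac{\xi(j)^{x_j}}{x_j!},
\]
and put $\omega_t=0$ elsewhere. By the multinomial theorem, $\sum_{|x|=n}\omega_t(x)=Z_n$ for all $t$. Start the station with law $\omega_0/Z_N$ on $\{|x|=N\}$. We claim that its law at time $t$ is $\omega_t/Z_N$.

Let $\mathbf 1_v$ be the unit vector of coordinate $v$. For $|x|=N-1$, the product of $\omega_t(x+\mathbf 1_v)$ and the transition rate from $x+\mathbf 1_v$ to $x+\mathbf 1_{v'}$ equals $\omega_t(x)$ times the following factor:
\[
\begin{array}{c|ccccc}
v\to v'&{\rm w}\to j&j\to j'&j\to{\rm h}&{\rm h}\to{\rm s}&{\rm s}\to{\rm w}\\ \hline
\text{factor}&\ell\alpha(j)&\ell\xi(j)Q(j,j')&\ell\xi(j)Q(j,0)&d&d
\end{array}
\]
By $\xi Q=\delta_0-\alpha$, the incoming and outgoing factors balance at each phase. They also balance at the shelf. The net incoming factor is $d-\ell$ at ${\rm w}$ and $\ell-d$ at ${\rm h}$. Hence the net flux into a state $x$ with $|x|=N$ is
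\[
(d-\ell)\big[\omega_t(x-\mathbf 1_{\rm w})-\omega_t(x-\mathbf 1_{\rm h})\big].
\]
This equals $\partial_t\omega_t(x)$ for almost every $t$, because $\dot q=d-\ell$. The claim follows from uniqueness for the finite system of forward equations.

The rate of served demand is $d\,\PP(x_{\rm s}\ge1)=d\,Z_{N-1}/Z_N$. The weight of $x+\mathbf 1_j$ times the total speed given there to phase $j$ is $\ell\xi(j)\omega_t(x)$. Summing over $j$ and over $|x|=N-1$ shows that the expected load is $a\ell Z_{N-1}/Z_N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:c}]
Write $c=c(1,L)<1$. Give each triple $(i,k,s)$ of nonnegative integers with sum $N$ the probability $L^i\beta(k)/(i!\,Z_N)$. Since $(k\wedge K)\beta(k)=K\beta(k-1)$ for $k\ge1$,
\[
\E\,i=Lc,\qquad \E(k\wedge K)=Kc .
\]
For $1\le n\le N$ we have $\PP(s\ge n)=Z_{N-n}/Z_N$. Also $\PP(k\ge K+n)\le Z_{N-n}/Z_N$, because $\beta(k)=\beta(k-n)$ on this event.

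The sequence $Z_n$ is the convolution of the positive log-concave sequences $L^n/n!$, $\beta(n)$ and $1$. It is therefore log-concave, and so $Z_{N-n}/Z_N\le c^n$. Taking expectations in $N=i+(k\wedge K)+(k-K)^++s$ gives
\[
(L+K)c\le N\le(L+K)c+\frac{2c}{1-c}.
\]
Put $c^*=N/(L+K)$ and $\gamma=c^*-c\ge0$. The second inequality yields $(L+K)\gamma(1-c^*+\gamma)\le2c^*$, that is,
\[
(L+K-N)\gamma+(L+K)\gamma^2\le2c^* .
\]
Since $L\ge N$, the first term gives $\gamma/c^*\le2/K$. The second gives $(\gamma/c^*)^2\le2/N$.
\end{proof}

\section{Proof of Theorem \ref{th:sharp}}\label{app:sharp}

The equalities for $K=N$ follow from the stated inequalities and Theorem \ref{th:main}, so we prove the inequalities. Take $\pi=1$ and write $w=1-e$. Each example has $M$ identical cycles, assembled from the following periods, where $B$ is large and $0<h<1$:
\[
\begin{array}{l|ccc}
&\text{length}&\lambda&w\\ \hline
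\text{preparation}&B&1&0\\
\text{rush}&1/B&B^2&0\\
\text{off-peak}&B&0&h/2\\
\text{bargain}&h&0&1/2
\end{array}
\]
We may use $\lambda=0$. Indeed, with all other parameters fixed, Gronwall's inequality for the HJB system shows that replacing it by a small positive rate changes the optimal profits arbitrarily little.

Call $\int w\ell$ the \emph{gain} of a policy. By \eqref{eq:work} and \eqref{eq:profit}, profit exceeds gain by an amount in $[0,NR_F]$. We always let $M\to\infty$ first, so it suffices to compare gains per cycle.

\medskip\noindent\emph{Part (i).} The cycle is preparation, off-peak, bargain.

Consider any policy of the exponential station, and let $i$ be the number of depleted batteries at the start of a bargain period. The expected charging time in the preceding off-peak period equals the expected number of completions there, which is at most $N-\E i$. The expected charging time in the bargain period is at most $h\E i$. The gain per cycle is thus at most $hN/2$.

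In the $F$-station, give $K$ slots a target phase that maximizes $f$, and give the others a target phase that maximizes $m$. During preparation, charge the depleted slot of lowest index that is not at its target. Every phase is accessible from $\alpha$, so the state with all slots at their targets is absorbing and can be reached from every state. It is therefore reached with probability tending to one as $B\to\infty$, uniformly in the state at the start of the cycle.

During off-peak, charge each of the first $K$ batteries until its time $\tau^*$, and charge the others to completion. This work finishes with probability tending to one, and its mean is $K\E\tau^*+(N-K)R_F$. In the bargain period, charge those of the first $K$ batteries that are unfinished. Each absorbs at least $h\exp(-\nu h)$ in expectation, where $\nu=\max_j|Q(j,j)|$. As $B\to\infty$, the lower limit of the gain per cycle is at least
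\[
\frac h2\Big[K\E\tau^*+(N-K)R_F+K\,\PP(\tau^*<S)\exp(-\nu h)\Big].
\]
Divide by $hN/2$, let $h\downarrow0$, and use $\E\tau^*+\PP(\tau^*<S)=\Gamma_F$.

\medskip\noindent\emph{Part (ii).} Take $k>R$ phases in series, each with mean $R/k$. Enter the first phase with probability $(1-R/k)/(R-R/k)$ and the last phase otherwise. This distribution has mean one and $R_F=R$. Stopping on entering the last phase shows that $\Gamma_F\ge R+1-R/k$. Apply (i) and let $k\to\infty$.

\medskip\noindent\emph{Part (iii).} The cycle is rush, bargain, off-peak.

Let the exponential station idle during the rush and use all available chargers otherwise. As $B\to\infty$, the rush depletes all $N$ batteries with probability tending to one, and the expected charging time per cycle tends to $N$. In the limit, at least $Kh\exp(-h)$ of it falls in the bargain period. The lower limit of the gain per cycle is therefore at least
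\begin{equation}\label{eq:expgain}
\frac h2\big[N+(1-h)\exp(-h)K\big].
\end{equation}

For $0<\epsilon<1$, let $F$ have a short branch with probability $1-\epsilon$ and mean $\epsilon$, and a long branch with probability $\epsilon$ and mean $1/\epsilon-1+\epsilon$. Its mean is one. Fix any policy. Let $D$ be the expected total number of demands served. Let $\Sigma$ be the sum, over cycles, of the expected number of unfinished long batteries at the start of the cycle.

The demand served in a rush is at most the number of batteries ready at its start plus the number of completions during it. Completions occur at rate at most $K/\epsilon$, so
\[
D+\Sigma\le M\Big(N+\frac K{B\epsilon}\Big).
\]
A long battery charged in a bargain period was either present at the start of the cycle or returned in its rush. Short batteries need at most $\epsilon D$ expected charging time in all. Hence the expected charging time in bargain periods is at most $h(\Sigma+\epsilon D)+\epsilon D$. By \eqref{eq:work}, the total expected charging time is at most $D$. The gain over all cycles is thus at most
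\[
\frac h2D+\frac12\big[h(\Sigma+\epsilon D)+\epsilon D\big]
\le\frac h2\Big(1+\epsilon+\frac\epsilon h\Big)M\Big(N+\frac K{B\epsilon}\Big).
\]
Compare this with \eqref{eq:expgain}, letting $M\to\infty$, $B\to\infty$, $\epsilon\downarrow0$ and $h\downarrow0$, in that order. The bound on the ratio tends to $N/(N+K)$.

\medskip\noindent\emph{Part (iv).} The cycle is a preparation period followed by a window of length $N$ with $\lambda=0$ and $w=1/2$. With one charger, the expected charging time of the exponential station in the window equals its expected number of completions there. This is at most
\[
\E\min\{P,N\}=N\big(1-\exp(-N)N^N/N!\big),\qquad P\sim{\rm Poisson}(N).
\]
Prepare an Erlang-$k$ station as in (i), with the first phase as every slot's target. Its total work has mean $N$ and variance $N/k$. Its expected charging time in the window therefore tends to $N$ as $B\to\infty$ and then $k\to\infty$. \qed

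\section{Proof of Proposition \ref{pro:shadow}}\label{app:shadow}

The joint virtual and real state of a slot is $(0,{\rm ready})$, $(1,{\rm waiting})$, or $(z_b,j)$ for a started battery in phase $j$. Define the probability laws
\[
\mu_0=\frac{\delta_{(0,{\rm ready})}+\sum_j\xi(j)\,\delta_{(0,j)}}{1+a},\qquad
\mu_1=\frac{\delta_{(1,{\rm waiting})}+\sum_j\xi(j)\,\delta_{(1,j)}}{1+a},
\]
and start the slots independently with law $\mu_0$.

Let $C$ be the generator of rules (a) and (b) for one slot. By \eqref{eq:ph}, the signed measure $(1+a)\mu_1C$ has the following masses:
\[
\begin{array}{ll}
-1\ \text{ at }(1,{\rm waiting}),\qquad&\alpha(j)+(\xi Q)(j)-\xi(j)=-\xi(j)\ \text{ at }(1,j),\\[1mm]
(\xi Q)(0)=1\ \text{ at }(0,{\rm ready}),\qquad&\xi(j)\ \text{ at }(0,j).
\end{array}
\]
Thus $\mu_1C=\mu_0-\mu_1$. The map in rule (c) carries $\mu_0$ to $\mu_1$.

The actions $u_b$ and the slot assigned to a demand depend only on $(t,z)$. The joint generator therefore acts on the product laws $\bigotimes_b\mu_{z_b}$ exactly as the generator of the exponential station acts on the point masses $\delta_z$. If $p_t$ is the law of the optimally controlled exponential station, it follows that $\sum_zp_t(z)\bigotimes_b\mu_{z_b}$ solves the joint forward equation. It is thus the joint law at time $t$.

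Given $z$, the slot assigned to a demand is really ready with probability $1/(1+a)$, and a slot with $u_b=1$ is really being charged with probability $a/(1+a)$. Averaging over $p_t$ gives the stated profile. \qed

\end{document}
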